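\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\rank}{rank}

\title{Sampled Gabor phase retrieval of bandlimited mixtures:\\ rank, frequency bins and arithmetic progressions}
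\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    Bandlimited functions are determined by their sampled Gabor magnitudes in any set of frequency bins satisfying the M\"untz condition, and in fact in any two bins. We ask which bins are needed when only the sum of the spectrograms of several functions is measured. We prove that mixtures of rank at most $r$ are distinguished from each other by any $2r$ bins and by no fewer, whereas unrestricted mixtures require the M\"untz condition. We then characterise the finite sets of bins which, at every bandwidth, distinguish mixtures of rank at most $r$ from \emph{all} other mixtures. For $r=1$, they are the sets containing a three-term arithmetic progression. For general $r$, the smallest ones are the arithmetic progressions of length $2r+1$. Every other set of $2r+1$ bins succeeds at small bandwidths and fails at large ones.
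\end{abstract}

\section{Introduction}

Let $\phi(t) := 2^{1/4}\rme^{-\pi t^2}$. We study the \emph{Gabor transform}
\[
    \calG f(x,\omega) := \int_\bbR f(t)\phi(t-x)\rme^{-2\pi\rmi t\omega}\dd t, \qquad (x,\omega)\in\bbR^2,
\]
of functions $f=(f_j)_j$ in the space $\PW_B^p(\ell^2)$, where $B>0$ and $p\in[1,\infty]$. These are the functions
\[
    f(t)=\int_{-B}^B \hat f(\eta)\rme^{2\pi\rmi\eta t}\dd\eta, \qquad \hat f\in L^p([-B,B];\ell^2),
\]
and we call them \emph{mixtures}. The data are samples of $\norm{\calG f}^2=\sum_j\abs{\calG f_j}^2$ on a set $X\times\Omega$, and the elements of $\Omega$ are the \emph{frequency bins}. Sums of this kind are recorded when several mutually incoherent modes reach one detector, as in mixed-state ptychography \cite{thibault}.

Write $V_f\subset\ell^2$ for the closed span of the values of $f$, and put $\rank f:=\dim V_f$. The role of the global phase is now taken by an isometry:
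\[
    f\sim g \;:\Longleftrightarrow\; f=Ug \text{ for some linear isometry } U:V_g\to\ell^2.
\]
Equivalent mixtures have the same rank and produce the same data. For $p=2$, the equivalence classes correspond to the positive trace class operators $\sum_j\langle\cdot,f_j\rangle f_j$ on the scalar space $\PW_B^2$, and the data are linear in the operator.

For scalar signals, uniqueness from lattice samples is due to Grohs and Liehr \cite{grohsliehr} when $p=4$. Wellershoff \cite{wellershoff1} proved it for all $p$, for all sufficiently dense $X$ and for all countable $\Omega$ satisfying the M\"untz condition
\begin{equation}\label{eq:muntz}
    \sum_{\omega\in\Omega\setminus\{0\}}\abs{\omega}^{-1}=\infty.
\end{equation}
He subsequently showed that $(4B)^{-1}\bbZ\times\Omega$ suffices for $\PW_B^2$ as soon as $\Omega$ has two elements \cite{wellershoff2}; see \cite{mallat} for an earlier two-line theorem in the Hardy space. For signals which are not bandlimited, lattices fail \cite{alaifari} although other uniformly discrete sets succeed \cite{dedios}.

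The arguments in \cite{wellershoff1} and \cite{wellershoff2} are of different kinds. The first is linear in $f\otimes\overline f$. It therefore applies to all mixtures, but it needs infinitely many bins. The second compares the zeros of two scalar entire functions, and this tool is not available for a sum of squared moduli. We are thus led to ask what lies between two bins and the M\"untz condition. Our first answer is the following.

\begin{theorem}\label{thm:intro_rank}
    Fix $p\in[1,\infty]$, $B>0$ and $r\in\bbN$. For a finite set $\Omega\subset\bbR$, these statements are equivalent:
    \begin{enumerate}
        \item if $f,g\in\PW_B^p(\ell^2)$ have rank at most $r$ and $\norm{\calG f}=\norm{\calG g}$ on $(4B)^{-1}\bbZ\times\Omega$, then $f\sim g$;
        \item $\Omega$ has at least $2r$ elements.
    \end{enumerate}
\end{theorem}

In this theorem, a bound on the rank is known in advance. One may instead want the data to prove that the rank is small, for instance that a signal is coherent. The positions of the bins, which were irrelevant above, then become decisive.

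\begin{theorem}\label{thm:intro_ap}
    Fix $p\in[1,\infty]$. For a finite set $\Omega\subset\bbR$, these statements are equivalent:
    \begin{enumerate}
        \item for every $B>0$, if a scalar function $f\in\PW_B^p$ and a mixture $g\in\PW_B^p(\ell^2)$ satisfy $\abs{\calG f}=\norm{\calG g}$ on $(4B)^{-1}\bbZ\times\Omega$, then $g=fv$ for a unit vector $v\in\ell^2$;
        \item $\Omega$ contains three distinct points in arithmetic progression.
    \end{enumerate}
\end{theorem}

For $p=2$, item~1 says that the convex relaxation PhaseLift \cite{candes,demanet} has exactly one feasible point for every bandlimited signal. It is curious that progressions help here, since they are the obstruction to phase retrieval from parallel lines in $L^2(\bbR)$ \cite{alaifari,liehr}. Theorem~\ref{thm:intro_ap} is a special case of our main result, Theorem~\ref{thm:main}, which gives a necessary and sufficient condition for every rank and also exhibits a transition in the bandwidth. For example, the bins $\{0,1,2\}$ identify scalar signals among all mixtures for every $B$, the bins $\{0,1,3\}$ do so for small $B$ but not for large $B$, and two bins never do.

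The distinction between the two kinds of uniqueness comes from quantum tomography in finite dimensions \cite{baldwin,carmeli,heinosaari}, and \cite{baldwin} relates the stronger kind to matrix completion. The graph parameter in our criterion is a complex version of the weak maximum likelihood threshold from statistics \cite{gross}. We are not aware of earlier results on the recovery of bandlimited mixtures of rank greater than one from finitely many bins.

\paragraph{Outline} Section~\ref{sec:prelim} translates the problem into one about entire functions and supplies two tools: a determinant theorem for arbitrary real shifts (Theorem~\ref{thm:casorati}) and a lemma on the slow variation of functions of small bandwidth (Lemma~\ref{lem:slow}). Section~\ref{sec:main} treats mixtures of known rank, proves the main result and derives Theorem~\ref{thm:intro_ap} from it.

\paragraph{Notation} We let $\bbN=\{1,2,\dots\}$, and we fix $p\in[1,\infty]$ throughout. Sets of bins are non-empty. Inner products are linear in the first argument, and the Gram matrix of vectors $u_m$ is $(\langle u_m,u_{m'}\rangle)_{m,m'}$. The Wronskian of $h_1,\dots,h_n$ is $W(h_1,\dots,h_n)$, and $H^k$ is the $L^2$-Sobolev space of order $k$ on $(0,1)$. For $\sigma>0$, the class $\calE_\sigma$ consists of all entire functions $U$ with values in some Hilbert space such that $\norm{U(z)}\leq C\rme^{\sigma\abs{\Re z}}$ for some $C>0$. By Cauchy's estimates, it is closed under differentiation.

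\section{Preliminaries}\label{sec:prelim}

\subsection{Vector-valued Paley--Wiener spaces}

To $f\in\PW_B^p(\ell^2)$ we associate the function
\[
    \calL f(z):=\int_{-B}^B\hat f(\eta)\phi(\eta)\rme^{2\pi\eta z}\dd\eta,\qquad z\in\bbC,
\]
which belongs to $\calE_{2\pi B}$. As $\phi$ is its own Fourier transform, Fubini's theorem gives
\begin{equation}\label{eq:laplace}
    \calG f(x,\omega)=\rme^{-2\pi\rmi x\omega-\pi\omega^2}\calL f(\omega+\rmi x).
\end{equation}
The map $\calL$ is injective and commutes with bounded operators on $\ell^2$. In particular, the closed span of the values of $\calL f$ is $V_f$. Whenever two mixtures $f,g$ are given, we write
\[
    \Phi:=\calL f,\qquad \Psi:=\calL g,\qquad K(z,w):=\langle\Psi(z),\Psi(w)\rangle-\langle\Phi(z),\Phi(w)\rangle.
\]

From now on, $X\subset\bbR$ denotes a \emph{set of uniqueness} for $\PW_{2B}^1$, that is, a set on which no non-zero element of this space vanishes. One example is $(4B)^{-1}\bbZ$, because a function in $L^1([-2B,2B])$ is determined by its Fourier coefficients. The uniformly discrete sets of lower uniform density greater than $4B$ used in \cite{wellershoff1} are further examples. Item~2 below rests on the same observation as \cite[Lemma~2.4]{wellershoff1}.

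\begin{lemma}\label{lem:kernel}
    Let $f,g\in\PW_B^p(\ell^2)$ and $\Omega\subset\bbR$.
    \begin{enumerate}
        \item We have $f\sim g$ if and only if $K\equiv0$. This holds as soon as $K(z,z)$ vanishes on a non-empty open set.
        \item We have $\norm{\calG f}=\norm{\calG g}$ on $X\times\Omega$ if and only if $K(z,w)=0$ whenever $z+\overline w\in2\Omega$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    If $f=Ug$, then $\Phi=U\Psi$ and $K\equiv0$. If $K\equiv0$, then $\Psi(z)\mapsto\Phi(z)$ extends to a linear isometry $U$ on $V_g$, and $f=Ug$ by the injectivity of $\calL$. Since $K$ is entire in $(z,\overline w)$, its Taylor coefficients at $(z_0,z_0)$ are determined by the values $K(z,z)$ for $z$ near $z_0$. This proves item~1.

    For $\omega\in\Omega$, the function $x\mapsto K(\omega+\rmi x,\omega+\rmi x)$ equals
    \begin{equation}\label{eq:double}
        \int_{-B}^B\int_{-B}^B\big(\langle\hat g(\eta),\hat g(\xi)\rangle-\langle\hat f(\eta),\hat f(\xi)\rangle\big)\phi(\eta)\phi(\xi)\rme^{2\pi(\eta+\xi)\omega+2\pi\rmi(\eta-\xi)x}\dd\eta\dd\xi
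    \end{equation}
    and thus lies in $\PW_{2B}^1$. If it vanishes on $X$, then it vanishes on $\bbR$. The entire function $z\mapsto K(z,2\omega-\overline z)$ is then zero on the line $\Re z=\omega$ and hence everywhere. In view of \eqref{eq:laplace}, this proves item~2.
\end{proof}

Our finite-rank counterexamples are built from exponential sums.

\begin{lemma}\label{lem:step}
    Let $n\in\bbN$ and $T:=4\pi B/n$. There is a scalar entire function $h\not\equiv0$ such that, for all $u_0,\dots,u_{n-1}\in\ell^2$, some $f\in\PW_B^\infty(\ell^2)\subset\PW_B^p(\ell^2)$ satisfies
    \[
        \calL f(z)=h(z)\sum_{m=0}^{n-1}u_m\rme^{Tmz},\qquad V_f=\operatorname{span}\{u_0,\dots,u_{n-1}\}.
    \]
\end{lemma}

\begin{proof}
    Cut $[-B,B]$ into consecutive intervals $Q_0,\dots,Q_{n-1}$ of equal length. Put $\hat f:=u_m/\phi$ on $Q_m$ and $h(z):=\int_{Q_0}\rme^{2\pi\eta z}\dd\eta$.
\end{proof}

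\subsection{A finite counterpart of Zalik's theorem}

Zalik's theorem \cite[Theorem~4]{zalik}, in the version of \cite[Theorem~2.6]{wellershoff1} and after division by a Gaussian, reads as follows. For a countable set $\Omega\subset\bbR$ and $a<b$, the functions $s\mapsto\rme^{4\pi s\omega}$, $\omega\in\Omega$, are complete in $C([a,b])$, respectively in $L^1([a,b])$, if and only if \eqref{eq:muntz} holds. For mixtures of finite rank, we shall replace it by the next result.

\begin{theorem}\label{thm:casorati}
    Let $h_1,\dots,h_n\in\calE_\sigma$ be linearly independent scalar functions, and let $c_1,\dots,c_n\in\bbR$ be distinct. Then $\det(h_j(z+c_k))_{j,k=1}^n$ does not vanish identically.
\end{theorem}

For equidistant shifts, this is the Casorati determinant, whose vanishing classically means linear dependence over the periodic meromorphic functions. For arbitrary shifts, we show instead that far out on the positive real axis, the span of the $h_j$ resembles a space of exponential polynomials with real exponents. We begin with a lemma of Wiman--Valiron type.

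\begin{lemma}\label{lem:logder}
    Let $W_1,\dots,W_n\in\calE_\sigma$ be non-zero scalar functions. There are $\tau_1,\dots,\tau_n\in\bbR$ and real numbers $t_m\to\infty$ such that, for each $j$,
    \[
        \frac{W_j'(t_m+z)}{W_j(t_m+z)}\longrightarrow\tau_j \qquad\text{locally uniformly in } z\in\bbC.
    \]
\end{lemma}

\begin{proof}
    The function $\rme^{-\sigma z}W_j(z)$ is bounded in the half-plane $\Re z>0$. There we may write
    \begin{equation}\label{eq:factor}
        W_j(z)=C_j\rme^{\sigma z-q_j(z)}b_j(z),
    \end{equation}
    where $b_j$ is a Blaschke product and $\Re q_j\geq0$. The Herglotz representation provides $\alpha_j\geq0$ and a finite measure $\mu_j$ with
    \[
        q_j'(z)=\alpha_j-\int_\bbR\frac{1+s^2}{(z-\rmi s)^2}\dd\mu_j(s).
    \]
    By dominated convergence, $q_j'(z)\to\alpha_j$ when $\Re z\to\infty$ and $\Im z$ stays bounded. We put $\tau_j:=\sigma-\alpha_j$, and it remains to make $b_j'/b_j$ small.

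    Let $a$ run through the zeros of $b_1\cdots b_n$, with multiplicities. Only finitely many of them lie in any disc, so the Blaschke condition gives $\sum_a\Re a/\abs{a}^2<\infty$. Define
    \[
        S(t):=\sum_{a:\,\abs{t-a}<\abs{a}/2}\frac{1}{1+\abs{t-a}},\qquad t\geq3.
    \]
    A zero which appears in this sum satisfies $\Re a>\abs{a}/2$ and $\abs{a}/2<t<3\abs{a}/2$. The integral of $(1+\abs{t-a})^{-1}$ over this range is $O(\log\abs a)$ for large $\abs a$. The contribution of $a$ to
    \[
        \int_3^\infty\frac{S(t)}{t\log t}\dd t
    \]
    is therefore $O(1/\abs a)=O(\Re a/\abs{a}^2)$, and the integral converges. Since $1/(t\log t)$ is not integrable, there are $t_m\to\infty$ with $S(t_m)\to0$.

    The zeros which do not appear in $S(t)$ satisfy $\abs{t-a}\geq t/3$. Hence the distance from $t_m$ to the set of all zeros tends to infinity. For $z$ in a fixed disc and large $m$, we obtain
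    \begin{align*}
        \abs{\frac{b_j'(t_m+z)}{b_j(t_m+z)}}&\leq\sum_a\frac{2\Re a}{\abs{t_m+z-a}\abs{t_m+z+\overline a}}\leq\sum_a\frac{8\Re a}{\abs{t_m-a}\abs{t_m+a}}\\
        &\leq16\,S(t_m)+16\sum_a\frac{\Re a}{\abs a\abs{t_m+a}}.
    \end{align*}
    As $\abs{t_m+a}\geq\abs a$, the last sum tends to zero by dominated convergence.
\end{proof}

We also need the Frobenius--P\'olya factorisation \cite{polya}. If $h_1,\dots,h_n$ are linearly independent entire functions, then none of $W_0:=1$ and $W_j:=W(h_1,\dots,h_j)$ vanishes identically, and
\begin{equation}\label{eq:frobenius}
    Du:=\frac{W(h_1,\dots,h_n,u)}{W_n}=(\partial-v_n)\cdots(\partial-v_1)u,\qquad v_j:=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}},
\end{equation}
where $\partial=\partial/\partial z$. The entire solutions of $Du=0$ are the linear combinations of $h_1,\dots,h_n$.

\begin{proof}[Proof of Theorem~\ref{thm:casorati}]
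    The Wronskians $W_j$ lie in $\calE_{n\sigma}$. By Lemma~\ref{lem:logder}, there are $t_m\to\infty$ such that each $v_j(t_m+\cdot)$ converges locally uniformly to a real constant $\lambda_j$. The coefficients of $D$, translated by $t_m$, thus converge locally uniformly to those of $D_\infty:=(\partial-\lambda_n)\cdots(\partial-\lambda_1)$.

    Suppose that the determinant vanishes identically. For each $m$, some non-trivial linear combination $u_m$ of the functions $h_j(t_m+\cdot)$ then vanishes at $c_1,\dots,c_n$. For large $m$, the vector $(u_m(0),\dots,u_m^{(n-1)}(0))$ is non-zero since $W_n(t_m)\neq0$. We normalise it to have length one and pass to a subsequence along which it converges. Solutions of linear differential equations depend continuously on the coefficients and initial values. Therefore $u_m$ converges to a non-zero solution $u$ of $D_\infty u=0$ which vanishes at $c_1,\dots,c_n$.

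    Passing to the real or imaginary part on $\bbR$, we may take $u$ to be real. However, a non-zero real solution of $D_\infty u=0$ has at most $n-1$ real zeros, as one sees by induction on $n$ from Rolle's theorem and $(\partial-\lambda)u=\rme^{\lambda t}(\rme^{-\lambda t}u)'$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:span}
    Suppose that the values of $E\in\calE_\sigma$ span a space of dimension $d\leq\infty$, and let $c_1,\dots,c_N\in\bbR$ be distinct. For all $z$ outside a set without accumulation points, $E(z+c_1),\dots,E(z+c_N)$ span a space of dimension $\min\{d,N\}$.
\end{corollary}

\begin{proof}
    Choose $n:=\min\{d,N\}$ linearly independent vectors $u_j$ in the span of the values. The functions $h_j:=\langle E,u_j\rangle$ are linearly independent, and we apply Theorem~\ref{thm:casorati} to them and to $c_1,\dots,c_n$.
\end{proof}

\subsection{Functions of small bandwidth}

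This subsection is only needed for item~4 of Theorem~\ref{thm:main}. Let $\calP$ be the class of scalar entire functions $\theta$ of exponential type which have no zeros in $\Re z>0$ and satisfy
\[
    \limsup_{t\to\infty}t^{-1}\log\abs{\theta(-t)}\leq\limsup_{t\to\infty}t^{-1}\log\abs{\theta(t)}.
\]
We quote three classical facts, with the real axis rotated to the imaginary one. The first is Akhiezer's factorisation theorem and the third is Levin's extension of Bernstein's inequality.

\begin{theorem}[{\cite[Appendix~V, Chapters~VII and~IX]{levin}}]\label{thm:levin}
    \leavevmode
    \begin{enumerate}
        \item If a scalar function $F\in\calE_{2\sigma}$, $F\not\equiv0$, is non-negative on $\rmi\bbR$, then $F=\abs{\theta_0}^2$ on $\rmi\bbR$ for some scalar $\theta_0\in\calE_\sigma$ without zeros in $\Re z>0$.
        \item If $\theta\in\calP$, then $\abs{\theta(-\overline z)}\leq\abs{\theta(z)}$ for $\Re z>0$.
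        \item Let $\theta\in\calP$, and let $u$ be an entire function whose exponential type is at most that of $\theta$. If $\abs u\leq\abs\theta$ on $\rmi\bbR$, then $\abs{u'}\leq\abs{\theta'}$ on $\rmi\bbR$.
    \end{enumerate}
\end{theorem}

We deduce that finitely many functions of small type are, somewhere on the imaginary axis, all nearly constant relative to their own size.

\begin{lemma}\label{lem:slow}
    Let $U_1,\dots,U_n\in\calE_\sigma$ be non-zero, and assume that $\epsilon:=10n^2\sigma\leq1/2$. There is an $x\in\bbR$ such that, for every $j$, we have $U_j(\rmi x)\neq0$ and
    \[
        \norm{U_j(z)-U_j(\rmi x)}\leq\epsilon\norm{U_j(\rmi x)},\qquad\abs{z-\rmi x}\leq2.
    \]
\end{lemma}

\begin{proof}
    We first show that every non-zero $U\in\calE_\sigma$ satisfies
    \begin{equation}\label{eq:kolmogorov}
        \limsup_{t\to\infty}\frac1\pi\int_\bbR\left(\frac{\norm{U'(\rmi x)}}{\norm{U(\rmi x)}}\right)^{1/2}\frac{t\dd x}{x^2+t^2}\leq\sqrt{2\sigma}.
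    \end{equation}
    Apply item~1 of Theorem~\ref{thm:levin} to $F(z):=\langle U(z),U(-\overline z)\rangle$. The factorisation \eqref{eq:factor} of $\theta_0$ contains no Blaschke product, so $\theta_0'(t)/\theta_0(t)\to\sigma-\alpha$ for some $\alpha\geq0$. Put $\theta(z):=\rme^{\alpha z}\theta_0(z)$ and $\psi:=\theta'/\theta$. Then $\psi(t)\to\sigma$ and $\abs{\theta(-t)}\leq C\rme^{\sigma t}$ as $t\to\infty$. Hence $\theta$ belongs to $\calP$ and has type at least $\sigma$. Item~3, applied to $\langle U,e\rangle$ for all unit vectors $e$, yields $\norm{U'}\leq\abs\psi\norm U$ almost everywhere on $\rmi\bbR$.

    Item~2, applied to $\theta(s+\cdot)\in\calP$, gives $\abs{\theta(s-y+\rmi x)}\leq\abs{\theta(s+y+\rmi x)}$ for $s,y>0$. Letting $y\to0$, we find that $\Re\psi\geq0$ in the right half-plane. We now argue as in the usual proof of Kolmogorov's inequality. We have $\abs\psi^{1/2}\leq\sqrt2\Re\psi^{1/2}$, and the positive harmonic function $\Re\psi^{1/2}$ dominates the Poisson integral of its boundary values. The Poisson integral in \eqref{eq:kolmogorov} is therefore at most $\sqrt{2\abs{\psi(t)}}$, which proves \eqref{eq:kolmogorov}.

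    Next, consider the sequences $\tilde U_j(z):=(3^kU_j^{(k)}(z)/k!)_{k\geq0}$ with the $\ell^2$-norm. Cauchy's estimates on discs of radius $4$ show that $\tilde U_j\in\calE_\sigma$. Adding the inequalities \eqref{eq:kolmogorov} for these $n$ functions, we find an $x$ such that $\tilde U_j(\rmi x)\neq0$ and $\|\tilde U_j'(\rmi x)\|\leq3n^2\sigma\|\tilde U_j(\rmi x)\|$ for all $j$. Fix $j$ and write $\tilde U_j(\rmi x)=(u_k)_{k\geq0}$. The entries of $\tilde U_j'(\rmi x)$ are $(k+1)u_{k+1}/3$. With $\lambda:=9n^2\sigma\leq1/2$, it follows that
    \[
        \sum_{k\geq1}\norm{u_k}^2\leq\lambda^2\sum_{k\geq0}\norm{u_k}^2,\qquad\text{whence}\qquad\sum_{k\geq1}\norm{u_k}^2\leq\frac43\lambda^2\norm{u_0}^2.
    \]
    In particular, $u_0=U_j(\rmi x)\neq0$. For $\abs{z-\rmi x}\leq2$, the Cauchy--Schwarz inequality gives
    \[
        \norm{U_j(z)-u_0}\leq\sum_{k\geq1}(2/3)^k\norm{u_k}\leq\sqrt{16/15}\,\lambda\norm{u_0}\leq\epsilon\norm{u_0}.\qedhere
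    \]
\end{proof}

\section{Main results}\label{sec:main}

All our uniqueness statements for finitely many bins use the following lower bound on the size of an ambiguity.

\begin{lemma}\label{lem:rank}
    Let $\Omega=\{\omega_1,\dots,\omega_N\}$ have $N$ elements. If $f,g\in\PW_B^p(\ell^2)$ satisfy $\norm{\calG f}=\norm{\calG g}$ on $X\times\Omega$ and $f\not\sim g$, then the values of $E:=(\Phi,\Psi):\bbC\to\ell^2\oplus\ell^2$ span a space of dimension greater than $N$. In particular, $\rank f+\rank g>N$.
\end{lemma}

\begin{proof}
    Assume that the dimension is at most $N$. By Corollary~\ref{cor:span}, there is a dense set of $w\in\bbC$ for which every value of $E$ is a linear combination of the vectors $E(2\omega_k-\overline w)$. By Lemma~\ref{lem:kernel}, these vectors are annihilated by the linear functional
    \[
        (u,v)\mapsto\langle v,\Psi(w)\rangle-\langle u,\Phi(w)\rangle.
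    \]
    The functional thus annihilates every $E(z)$, which means that $K(\cdot,w)=0$. By continuity, $K\equiv0$, and so $f\sim g$.
\end{proof}

The next theorem contains Theorem~\ref{thm:intro_rank}. For $r=1$ it gives back the two-bin theorem of \cite{wellershoff2}, and the sufficiency of \eqref{eq:muntz} is proved by the method of \cite{grohsliehr,wellershoff1}.

\begin{theorem}[Mixtures of known rank]\label{thm:rank}
    Let $B>0$ and $r\in\bbN\cup\{\infty\}$, and let $\Omega\subset\bbR$ be finite or countable. These statements are equivalent:
    \begin{enumerate}
        \item if $f,g\in\PW_B^p(\ell^2)$ have rank at most $r$ and $\norm{\calG f}=\norm{\calG g}$ on $X\times\Omega$, then $f\sim g$;
        \item either $r<\infty$ and $\abs\Omega\geq2r$, or $r=\infty$ and $\Omega$ satisfies \eqref{eq:muntz}.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Let $r<\infty$. If $\abs\Omega\geq2r$, then item~1 follows from Lemma~\ref{lem:rank}, applied to $2r$ of the bins. For the converse, let $N:=\abs\Omega$ be finite, take $n:=N+1$ in Lemma~\ref{lem:step}, and expand
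    \[
        \prod_{\omega\in\Omega}(\rme^{2T\omega}-t)=\sum_{m=0}^N(-1)^mp_mt^m,\qquad p_m>0.
    \]
    Choose orthogonal vectors $u_m$ with $\norm{u_m}^2=p_m$. Form $f$ from those with odd index and $g$ from those with even index, the remaining coefficients being zero. Then
    \[
        K(z,z)=\abs{h(z)}^2\prod_{\omega\in\Omega}(\rme^{2T\omega}-\rme^{2T\Re z}).
    \]
    Thus $f\not\sim g$, the data agree on $\bbR\times\Omega$, and
    \begin{equation}\label{eq:ranks}
        \rank f=\lceil N/2\rceil,\qquad\rank g=\lfloor N/2\rfloor+1.
    \end{equation}
    Both ranks are at most $r$ if $N\leq2r-1$.

    Now let $r=\infty$. For fixed $x$, the substitution $s=(\eta+\xi)/2$ brings \eqref{eq:double} into the form $\int_{-B}^Bk_x(s)\rme^{4\pi s\omega}\dd s$ with $k_x\in L^1([-B,B])$ independent of $\omega\in\bbR$. If the data agree, this integral vanishes for all $x\in\bbR$ and $\omega\in\Omega$. Under \eqref{eq:muntz}, Zalik's theorem gives $k_x=0$. Hence $K(z,z)\equiv0$ and $f\sim g$.

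    If \eqref{eq:muntz} fails, put $Q:=[-B/2,B/2]$. By the theorems of Zalik and Hahn--Banach, there is a non-zero real $k\in L^\infty(Q)$ with $\int_Qk(s)\rme^{4\pi s\omega}\dd s=0$ for $\omega\in\Omega$. Let $k_\pm$ be its positive and negative parts, identify $\ell^2$ with $L^2(Q)$, and set
    \[
        \hat f(\eta):=\frac{\sqrt{k_-}\,\mathbf 1_{\eta+Q}}{\phi(\eta)},\qquad\hat g(\eta):=\frac{\sqrt{k_+}\,\mathbf 1_{\eta+Q}}{\phi(\eta)},\qquad\abs\eta\leq B.
    \]
    These are continuous $L^2(Q)$-valued functions, and
    \[
        K(z,z)=\abs{\int_Q\rme^{2\pi\eta z}\dd\eta}^2\int_Qk(s)\rme^{4\pi s\Re z}\dd s
    \]
    vanishes for $\Re z\in\Omega$ but not identically.
\end{proof}

We now drop the rank bound on one of the two mixtures. Adapting the terminology of \cite{baldwin}, we call $\Omega$ \emph{strictly $r$-complete at bandwidth $B$} if, for all $f,g\in\PW_B^p(\ell^2)$,
\[
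    \rank f\leq r\ \text{ and }\ \norm{\calG f}=\norm{\calG g}\text{ on }X\times\Omega\quad\Longrightarrow\quad f\sim g.
\]
By Lemma~\ref{lem:kernel}, the choice of the set of uniqueness $X$ for $\PW_{2B}^1$ does not matter.

Let $\Omega=\{\omega_1<\dots<\omega_N\}$. Its \emph{midpoint graph} joins two distinct bins when their midpoint is again a bin. Let $\kappa(\Omega)$ be the least rank of a positive semidefinite matrix $M\in\bbC^{N\times N}$ for which there is a positive definite matrix $A\in\bbC^{N\times N}$ with
\begin{equation}\label{eq:completion}
    A_{jl}=M_{jl}\qquad\text{whenever}\qquad\frac{\omega_j+\omega_l}{2}\in\Omega.
\end{equation}
Note that \eqref{eq:completion} includes the diagonal entries. As for the real analogue in \cite[Section~5]{gross}, the midpoint graph gives the bounds
\begin{equation}\label{eq:sandwich}
    \text{clique number}\;\leq\;\kappa(\Omega)\;\leq\;\text{chromatic number}.
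\end{equation}
Indeed, the principal submatrix of $M$ belonging to a clique is positive definite. Conversely, given a proper colouring, we may take $A$ to be the identity and let $M_{jl}$ be $1$ if $\omega_j$ and $\omega_l$ have the same colour and $0$ otherwise.

\begin{theorem}[Main result]\label{thm:main}
    For every $r\in\bbN$, there is a constant $c_r>0$ such that the following holds for all finite sets $\Omega\subset\bbR$.
    \begin{enumerate}
        \item If $\abs\Omega\leq2r$, then $\Omega$ is not strictly $r$-complete at any bandwidth.
        \item If $\kappa(\Omega)>r$, then $\Omega$ is strictly $r$-complete at every bandwidth.
        \item If $\kappa(\Omega)\leq r$, then $\Omega$ fails to be strictly $r$-complete at all sufficiently large bandwidths.
        \item If $2r+1$ points of $\Omega$ lie in an interval of length $c_r/B$, then $\Omega$ is strictly $r$-complete at bandwidth $B$.
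    \end{enumerate}
\end{theorem}

\begin{proof}[Proof of items~1 and~2]
    Item~1 follows from the pair in \eqref{eq:ranks}. For item~2, suppose that $f\not\sim g$ have the same data. By Lemma~\ref{lem:rank} and Corollary~\ref{cor:span}, there is an $x\in\bbR$ such that the vectors $(\Phi(z_j),\Psi(z_j))$, where $z_j:=\omega_j+\rmi x$, are linearly independent. Let $M$ and $M'$ be the Gram matrices of the $\Phi(z_j)$ and of the $\Psi(z_j)$. Then $A:=(M+M')/2$ is positive definite. Moreover, $M'_{jl}-M_{jl}=K(z_j,z_l)$ and $z_j+\overline{z_l}=\omega_j+\omega_l$, so \eqref{eq:completion} holds by Lemma~\ref{lem:kernel}. Consequently,
    \[
        \rank f\geq\rank M\geq\kappa(\Omega)>r.\qedhere
    \]
\end{proof}

For item~3, we reverse this argument. At large bandwidth, each bin can be made to see essentially its own block of the spectrum. The correlation between two blocks can then be changed freely, unless there is a bin halfway between the two corresponding bins.

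\begin{proof}[Proof of item~3]
    Let $q:=2N+1$, $n:=Nq$ and $T:=4\pi B/n$. Split $\{0,\dots,n-1\}$ into the blocks
    \[
        J_j:=\{m_j-N,\dots,m_j+N\},\qquad m_j:=(j-1)q+N,\qquad1\leq j\leq N.
    \]
    Let $\gamma$ be a continuous function on $[-1/2,n-1/2]$ which is affine with slope $\omega_j$ on $[m_j-q/2,m_j+q/2]$, and put $e_m(z):=\rme^{T(mz-\gamma(m))}$. Denote by $\calN_T$ the space of all matrices $C\in\bbC^{n\times n}$ such that
    \[
        \sum_{m,m'=0}^{n-1}C_{mm'}e_m(z)\overline{e_{m'}(z)}=0\qquad\text{whenever }\Re z\in\Omega.
    \]
    This space is closed under taking adjoints. We call a fixed matrix \emph{negligible} if its distance to $\calN_T$ tends to zero as $T\to\infty$. The negligible matrices form a vector space, and we exhibit two families of them.

    \emph{(a) If $\mu:=(\omega_j+\omega_l)/2\notin\Omega$, then the matrix unit at position $(m_j,m_l)$ is negligible.} With $t:=\rme^{2T(\Re z-\mu)}$, the choice of $\gamma$ gives
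    \[
        e_{m_j+s}(z)\overline{e_{m_l+s}(z)}=t^s\,e_{m_j}(z)\overline{e_{m_l}(z)},\qquad s=-N,\dots,N.
    \]
    The expression
    \[
        \prod_{\omega_k>\mu}\big(1-\rme^{-2T(\omega_k-\mu)}t\big)\prod_{\omega_k<\mu}\big(1-\rme^{-2T(\mu-\omega_k)}t^{-1}\big)=:\sum_{s=-N}^N\alpha_s(T)t^s
    \]
    vanishes whenever $\Re z\in\Omega$, because $\mu\notin\Omega$. Therefore the matrix with entries $\alpha_s(T)$ at the positions $(m_j+s,m_l+s)$, and zeros elsewhere, lies in $\calN_T$. As $T\to\infty$, we have $\alpha_0(T)\to1$ and $\alpha_s(T)\to0$ for $s\neq0$.

    \emph{(b) A diagonal matrix $\operatorname{diag}(d)$ is negligible if $\sum_{m\in J_k}d_m=0$ for every $k$.} The sequence $m\mapsto m\omega_k-\gamma(m)$ has a constant value $\beta_k$ on $J_k$ and is strictly smaller outside $J_k$. Hence the $N\times n$ matrix $R_T$ with entries $\rme^{-2T\beta_k}\abs{e_m(\omega_k)}^2$ converges to the matrix $R$ whose $k$th row is the indicator of $J_k$. Since $R$ has rank $N$ and $Rd=0$, the vectors
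    \[
        d_T:=d-R_T^*(R_TR_T^*)^{-1}R_Td
    \]
    are defined for large $T$ and converge to $d$. They satisfy $R_Td_T=0$. As $\abs{e_m(z)}$ depends only on $\Re z$, this says that $\operatorname{diag}(d_T)\in\calN_T$.

    Now take $M$ and $A$ as in \eqref{eq:completion} with $\rank M=\kappa(\Omega)$, and choose $\delta>0$ such that $A-\delta I_N$ is positive semidefinite. Let $\iota:\bbC^N\to\bbC^n$ send the $j$th basis vector to the $m_j$th one. The matrix
    \[
        P:=\iota(A-\delta I_N)\iota^*+\frac\delta qI_n
    \]
    is positive definite, and
    \[
        P-\iota M\iota^*=\iota(A-M)\iota^*+\delta\Big(\frac1qI_n-\iota\iota^*\Big).
    \]
    The first summand is negligible by (a) and \eqref{eq:completion}, and the second by (b). Taking Hermitian parts, we obtain Hermitian matrices $C_T\in\calN_T$ such that $P_T:=\iota M\iota^*+C_T\to P$. In particular, $P_T$ is positive definite for all sufficiently large $B$.

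    For such $B$, choose vectors $u_m$ and $u_m'$ in $\ell^2$ with Gram matrices $\iota M\iota^*$ and $P_T$, respectively. By Lemma~\ref{lem:step}, there are $f,g\in\PW_B^\infty(\ell^2)$ with $\Phi=h\sum_mu_me_m$ and $\Psi=h\sum_mu_m'e_m$. Since $C_T\in\calN_T$, their data agree on $\bbR\times\Omega$. Finally, $\rank f=\kappa(\Omega)\leq r$ and $\rank g=n>\kappa(\Omega)$, so $f\not\sim g$.
\end{proof}

For item~4, the idea is that at small bandwidth the derivative of order $2r$ of $K(z,z)$ in the frequency direction is somewhere close to a positive constant. This leaves no room for $2r+1$ zeros.

\begin{proof}[Proof of item~4]
    If $f=0$, then $\Psi$ vanishes on a line and $g=0$. Since the constants $c_r$ may be chosen to decrease with $r$, it is enough to treat the case $\rank f=r$. Suppose that $f\not\sim g$ have the same data and that $2r+1$ bins lie in $[\omega_*,\omega_*+c/B]$. We replace $z$ by $\omega_*+cz/B$ in $\Phi$ and $\Psi$, keeping their names. Then $\Phi,\Psi\in\calE_\sigma$ with $\sigma:=2\pi c$, and the real function
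    \[
        k(\omega,x):=K(\omega+\rmi x,\omega+\rmi x)
    \]
    has at least $2r+1$ zeros $\omega\in[0,1]$ for every $x$. Below, $C$ and all implied constants depend only on $r$.

    Let $h_1,\dots,h_r$ be the coordinates of $\Phi$ in an orthonormal basis of $V_f$. They are linearly independent. Let $W_1,\dots,W_r$ and $D=\sum_{j=0}^ra_j\partial^j$, with $a_r=1$, be as in \eqref{eq:frobenius}, so that $D\Phi=0$. The entire function $Y:=W_rD\Psi$ is not zero. Otherwise, all coordinates of $\Psi$ would be linear combinations of $h_1,\dots,h_r$, and the values of $(\Phi,\Psi)$ would span a space of dimension $r$, contrary to Lemma~\ref{lem:rank}. We also define the entire function
    \[
        Z:\bbC\to H^{2r+1},\qquad Z(z)(\omega):=K(\omega+z,\omega-\overline z).
    \]
    It belongs to $\calE_{2\sigma}$ and satisfies $Z(\rmi x)=k(\cdot,x)$. By item~1 of Lemma~\ref{lem:kernel}, it is not zero.

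    For small $c$, Lemma~\ref{lem:slow} applies to $W_1,\dots,W_r,Y,Z\in\calE_{(r+1)\sigma}$ with $\epsilon:=10(r+2)^2(r+1)\sigma$. Fix the resulting $x$, and put
    \[
        u:=k(\cdot,x),\qquad\alpha:=\norm{D\Psi(\rmi x)}^2>0.
    \]
    The lemma, Cauchy's estimates and \eqref{eq:frobenius} give the following bounds for functions of $\omega\in[0,1]$:
    \begin{align*}
        \norm{a_j(\cdot+\rmi x)}_{C^1}&=O(\epsilon), && 0\leq j<r,\\
        \big\|\norm{D\Psi(\cdot+\rmi x)}^2-\alpha\big\|_{C^1}&=O(\epsilon\alpha),\\
        \norm{\partial_x^mk(\cdot,x)}_{H^{2r+1}}&=O(\epsilon\norm u_{H^{2r+1}}), && 1\leq m\leq2r.
    \end{align*}
    Let $\partial$ and $\overline\partial$ be the Wirtinger derivatives in $z=\omega+\rmi x$. Since $\Phi$ and $\Psi$ are holomorphic,
    \[
        \sum_{j,l=0}^ra_j\overline{a_l}\,\partial^j\overline\partial{}^lk=\norm{D\Psi}^2-\norm{D\Phi}^2=\norm{D\Psi}^2.
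    \]
    The term with $j=l=r$ is $4^{-r}(\partial_\omega^2+\partial_x^2)^rk$. Apart from $4^{-r}\partial_\omega^{2r}k$, every term on the left is thus a multiple of a derivative of $k$ of order at most $2r$ which involves $\partial_x$ or carries a coefficient of $C^1$-norm $O(\epsilon)$. We conclude that
    \begin{equation}\label{eq:upper}
        \big\|4^{-r}u^{(2r)}-\alpha\big\|_{H^1}\leq C\epsilon\big(\norm u_{H^{2r+1}}+\alpha\big).
    \end{equation}

    On the other hand, Rolle's theorem shows that each of $u,u',\dots,u^{(2r)}$ has a zero in $[0,1]$. Therefore $\|u^{(j)}\|_{L^2}\leq\|u^{(j+1)}\|_{L^2}$ for $0\leq j\leq2r$. Together with $\alpha\leq\|4^{-r}u^{(2r)}-\alpha\|_{L^2}+\|u^{(2r)}\|_{L^2}$, this yields
    \[
        \norm u_{H^{2r+1}}+\alpha\leq C\big\|4^{-r}u^{(2r)}-\alpha\big\|_{H^1}.
    \]
    Since $\alpha>0$, this contradicts \eqref{eq:upper} once $c$ is small enough in terms of $r$.
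\end{proof}

The criterion becomes explicit for rank one, and for the least possible number of bins at any rank. Item~1 below is Theorem~\ref{thm:intro_ap}.

\begin{corollary}\label{cor:ap}
    \leavevmode
    \begin{enumerate}
        \item A finite set is strictly $1$-complete at every bandwidth if and only if it contains three distinct points in arithmetic progression.
        \item A set of $2r+1$ points is strictly $r$-complete at every bandwidth if and only if it is an arithmetic progression. For every other set of $2r+1$ points, there is a $B_*\in(0,\infty)$ such that the set is strictly $r$-complete for $B<B_*$ but not for $B>B_*$.
    \end{enumerate}
\end{corollary}

\begin{proof}
    By \eqref{eq:sandwich}, we have $\kappa(\Omega)>1$ exactly when the midpoint graph has an edge. Hence item~1 follows from Theorem~\ref{thm:main}.

    Let $\Omega=\{\omega_1<\dots<\omega_{2r+1}\}$. If $\Omega$ is a progression, then $\omega_1,\omega_3,\dots,\omega_{2r+1}$ form a clique, and $\kappa(\Omega)>r$. Otherwise, there is a $k$ with $\omega_{k-1}+\omega_{k+1}\neq2\omega_k$, and we construct a proper colouring with $r$ colours. Consecutive bins are never joined, and neither are $\omega_{k-1}$ and $\omega_{k+1}$. So we may give $\omega_{k-1},\omega_k,\omega_{k+1}$ a single colour. If $k$ can be chosen even, the other bins split into $r-1$ consecutive pairs, each of which receives one colour. If not, then $k$ is odd and $\omega_{k\pm1}$ are the midpoints of their neighbours. The number
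    \[
        \frac{\omega_{k-2}+\omega_{k+2}}{2}=\omega_{k-1}+\omega_{k+1}-\omega_k
    \]
    then lies strictly between $\omega_{k-1}$ and $\omega_{k+1}$ and differs from $\omega_k$. We may thus give $\omega_{k-2}$ and $\omega_{k+2}$ a second colour, and the other bins split into $r-2$ consecutive pairs. In both cases, $\kappa(\Omega)\leq r$.

    Since the spaces $\PW_B^p(\ell^2)$ increase with $B$, strict completeness at one bandwidth implies it at all smaller ones. The existence of $B_*$ now follows from items~3 and~4 of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
    As in \cite{grohsliehr,wellershoff1}, one can apply a fractional Fourier transform to each component and rotate the sampling set accordingly. A quarter turn gives the same results for $f,g\in L^p([-B,B];\ell^2)$ and samples on $\Omega\times X$. This is the setting of one-dimensional ptychography with a Gaussian probe, in which $\Omega$ is the set of probe positions.
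\end{remark}

\begin{remark}
    Our results concern uniqueness and make no claim about stability. We have not determined the critical bandwidth $B_*$, nor have we characterised the infinite sets which are strictly $r$-complete at every bandwidth.
\end{remark}

\end{document}
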